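# A larger Armijo parameter gives a lower noise floor in line search with noisy function values

Claude

*Autonomous unpublished manuscript*

## Abstract

Line search methods for derivative-free optimization handle noise of size $\epsilon_f$ by adding $2\epsilon_f$ to the Armijo test. On strongly convex functions with condition number $\kappa$, the known analyses guarantee an optimality gap of order $\kappa\epsilon_f$, and the Armijo parameter $c_1$ affects only the constant. We ask what accuracy the method actually reaches, and find that $c_1$ controls the power of $\kappa$. When the relative gradient error is $\theta$ and $c_1\ge 1/2$, the worst-case limiting gap is $\Theta(\epsilon_f(\theta^2\kappa+\log\kappa))$. For small $c_1$, the logarithm is replaced by $\kappa^{1-\Theta(c_1^{1/3})}$, and we prove both the upper and the lower bound. In particular, for the textbook value $c_1=10^{-4}$ with step halving, the method can cycle forever at a gap of order $\kappa^{0.6}\epsilon_f$, even when all function values and gradients are exact. We prove corresponding results for convex functions.

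## 1 Introduction

We study the minimization of a smooth convex function $\phi:\mathbb R^n\to\mathbb R$ that is observed through

$$f(x)=\phi(x)+\epsilon(x),\qquad |\epsilon(x)|\le\epsilon_f .$$

Berahas, Cao, Choromanski and Scheinberg [1] compare gradient estimates for this problem by their effect on the following method. Given an estimate $g_k$ of $\nabla\phi(x_k)$, set $x_{k+1}=x_k-\alpha_kg_k$, where $\alpha_k$ is the first of $\alpha_{\max},\tau\alpha_{\max},\tau^2\alpha_{\max},\dots$ that passes the relaxed Armijo test

$$f(x_k-\alpha g_k)\le f(x_k)-c_1\alpha\|g_k\|^2+2\epsilon_f .\tag{1.1}$$

We call the worst-case value of $\limsup_k\phi(x_k)-\phi^\star$ the *noise floor* of the method.

Suppose that $\nabla\phi$ is $L$-Lipschitz and that the estimates have relative error $\theta$. In [1] the floor is bounded by $O(\kappa\epsilon_f)$ when $\phi$ is $\mu$-strongly convex, where $\kappa=L/\mu$. It is bounded by $O(D\sqrt{L\epsilon_f}+\epsilon_f)$ when $\phi$ is convex and the iterates stay within distance $D$ of a minimizer. Remarks 2.6 and 2.9 of that paper interpret these quantities as the best accuracy that can be guaranteed. Neither bound improves in order as $\theta\to0$. Each step raises $\phi$ by at most $4\epsilon_f$, so the bounds allow about $\kappa$ such increases to accumulate. Can they accumulate when the gradients are accurate?

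The test (1.1) comes from [2]. It is analyzed with random gradient estimates in [3], with neighborhoods of the same order as in [1]. The accuracy threshold of the accelerated search method in [6] also contains a term $\epsilon_f/\mu$; see [4] for a recent survey. For $c_1=1/2$ and exact gradients, (1.1) is the test of the universal gradient method [7], whose *best* iterate reaches a gap of $O(\epsilon_f)$; see also [8]. That argument fails for $c_1<1/2$. This range contains the textbook value $10^{-4}$ [9] and the value $0.2$ used in the experiments of [1]. For it we know of no earlier bound that is sublinear in $\kappa$, and no lower bound for exact gradients that grows with $\kappa$.

Our proofs borrow several tools. A logarithmic loss at the last iterate is familiar for subgradient methods [10, 11, 12], and Lemma 2.5 is a variant of the weighted inequality of Zamani and Glineur [12]. The use of the Moreau envelope as a potential follows [13]. Building counterexamples from cycles by convex interpolation [14] follows [15]. The step sizes in our main example are ordered like the restart sequence of [16]. Recursive step size patterns are used for acceleration in [17].

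**Contributions.** Our results are the following.

- For strongly convex functions and $c_1<1/2$, we prove linear convergence to a gap of $O(\epsilon_f(\theta^2\kappa+\kappa^{\bar a}))$, where
$$\bar a=1-\max\{2c_1,\ c_1^{1/3}/30\}.\tag{1.2}$$
- For $c_1\le\tau/343$, we construct a function of $O(\log\kappa)$ variables on which the method cycles with exact values and gradients. Every iterate has gap $\Omega(\epsilon_f\kappa^{\underline a})$, where $\underline a>0$ and $\underline a\ge1-8(c_1/\tau)^{1/3}$. Thus the cube root in (1.2) is the correct order.
- For $c_1\ge1/2$, we show that the floor is $\Theta(\epsilon_f(\theta^2\kappa+\log\kappa))$. The term $\theta^2\kappa$ is necessary for every $c_1$.
- We extend these bounds to convex functions, and the upper bound to estimates with bounded absolute error, such as finite differences.

**Organization.** Section 2 proves the upper bounds and Section 3 the lower bounds. Section 4 states what remains open.

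## 2 Convergence Analysis

In this section, we bound how far $\phi$ can rise over a stretch of iterations, and then convert this into bounds on the floor. We fix $c_1,\tau\in(0,1)$ and $\theta_0\in(0,1/2)$ with $c_1<(1-2\theta_0)/(1-\theta_0)$. Throughout the paper, $C$ denotes a positive constant that depends only on $c_1,\tau,\theta_0$ and may change between occurrences. We take $\alpha_{\max}\ge1/L$ and use three assumptions.

**Assumption 2.1 (Bounded Noise).** For some $\epsilon_f>0$, we have $|f(x)-\phi(x)|\le\epsilon_f$ for all $x$.

**Assumption 2.2 (Smoothness and Convexity).** The function $\phi$ is convex, has an $L$-Lipschitz gradient, and attains its minimum $\phi^\star$ at a point $x^\star$.

**Assumption 2.3 (Norm Condition).** For some $\theta\in[0,\theta_0]$, the errors $e_k=g_k-\nabla\phi(x_k)$ satisfy $\|e_k\|\le\theta\|\nabla\phi(x_k)\|$.

By [1, Lemma 2.3], the test (1.1) is passed by every $\alpha\le\bar\alpha=\frac2L\big(\frac{1-2\theta_0}{1-\theta_0}-c_1\big)$. Hence

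$$\alpha_k\ge\alpha_{\min}:=\min\{1/L,\tau\bar\alpha\}\ge1/(CL).$$

We write $\delta=4\epsilon_f$ and

$$z_k=\phi(x_k)-\phi^\star,\qquad s_k=\alpha_k\|g_k\|^2,\qquad t_k=\sum_{i<k}\alpha_i,\qquad \Phi_k=\phi(x_k)-\sum_{i<k}\alpha_i\|e_i\|^2 .$$

We refer to $t_k$ as time. By (1.1) and Assumption 2.1,

$$c_1s_k\le z_k-z_{k+1}+\delta,\quad\text{that is,}\quad c_1s_k+\alpha_k\|e_k\|^2\le\Phi_k-\Phi_{k+1}+\delta .\tag{2.1}$$

### 2.1 Accumulation of Noise

Summing (2.1) gives $\Phi_k-\Phi_j\le\delta(t_k-t_j)/\alpha_{\min}$. We show that the growth is in fact sublinear in time. Lemmas 2.4–2.6 use only convexity, (2.1) and $\alpha_k\ge\alpha_{\min}$.

**Lemma 2.4.** *Let $j<k$. If $c_1<1/2$, then with $b=1-2c_1$ and $R=(t_k-t_j)/(2c_1^2\alpha_{\min})$,*

$$\Phi_k-\Phi_j\le\delta\Big(R^b+\frac{R^b-1}{b}\Big).$$

*If $c_1\ge1/2$, then $\Phi_k-\Phi_j\le\delta\big(1+\log(2(t_k-t_j)/\alpha_{\min})\big)$.*

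*Proof.* Inequality (2.1) remains true when $c_1$ is decreased, so the second claim follows from the first by letting $c_1\uparrow1/2$. The first bound is positive and increasing in $k$, so we may assume that $\Phi_k=\max_{j\le i\le k}\Phi_i$.

Let $M(x,\lambda)=\min_w\{\phi(w)+\|x-w\|^2/(2\lambda)\}$. By convexity,

$$M(x,\lambda)\le\phi(x)\le M(x,\lambda)+\tfrac\lambda2\|\nabla\phi(x)\|^2,\tag{2.2}$$

$$M(x,(1-q)\lambda)\le q\phi(x)+(1-q)M(x,\lambda),\qquad 0<q<1.\tag{2.3}$$

For (2.3), use the point $qx+(1-q)w$, where $w$ attains $M(x,\lambda)$. If $w$ attains $M(x_i,\lambda)$, then

$$g_i^T(x_i-w)\ge\phi(x_i)-\phi(w)-\|e_i\|\|x_i-w\|\ge\phi(x_i)-M(x_i,\lambda)-\tfrac\lambda2\|e_i\|^2 .$$

Using the same $w$ for $x_{i+1}$ therefore gives

$$M(x_{i+1},\lambda)\le M(x_i,\lambda)-\frac{\alpha_i}{\lambda}\Big(\phi(x_i)-M(x_i,\lambda)-\frac{s_i}2\Big)+\frac{\alpha_i}2\|e_i\|^2.\tag{2.4}$$

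Set $\lambda_{k-1}=c_1\alpha_{k-1}$. For $i=k-2,\dots,j$, let $q_i\in(0,1)$ solve $(1-q_i)^2\alpha_i=2c_1q_i\lambda_{i+1}$, and set $\lambda_i=\lambda_{i+1}/(1-q_i)$. Then $(1-q_i)\alpha_i/\lambda_i=2c_1q_i$. In particular $\lambda_i-\lambda_{i+1}=q_i\lambda_i\le\alpha_i/(2c_1)$, so $\lambda_j/\lambda_{k-1}\le R$.

Let $m_i=M(x_i,\lambda_i)-\sum_{l<i}\alpha_l\|e_l\|^2\le\Phi_i$. By (2.3), (2.4) and (2.1),

$$\begin{aligned}m_{i+1}&\le q_i(\Phi_i-c_1s_i+\delta)+(1-q_i)m_i-2c_1q_i(\Phi_i-m_i-s_i/2)\\&=bq_i(\Phi_i+\delta/b)+(1-bq_i)m_i .\end{aligned}$$

Thus the positive numbers $y_i=\Phi_k+\delta/b-m_i$ satisfy $y_{i+1}\ge(1-bq_i)y_i\ge(1-q_i)^by_i$. Multiplying these inequalities gives $y_j\le R^by_{k-1}$.

By (2.2) and $\frac12\|\nabla\phi(x_i)\|^2\le\|g_i\|^2+\|e_i\|^2$, we have $\Phi_{k-1}\le m_{k-1}+c_1s_{k-1}+\alpha_{k-1}\|e_{k-1}\|^2$. Then (2.1) gives $y_{k-1}\le\delta+\delta/b$. Since $y_j\ge\Phi_k-\Phi_j+\delta/b$, the claim follows. ∎

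For small $c_1$ the exponent $1-2c_1$ can be improved, and we pass to continuous time to do so. Let $x(t)$, $\bar\phi(t)$ and $\Phi(t)$ be the piecewise linear functions that equal $x_i$, $\phi(x_i)$ and $\Phi_i$ at $t=t_i$. On $I_i=[t_i,t_{i+1})$, put

$$g(t)=g_i,\qquad e(t)=e_i,\qquad r(t)=r_i:=(\Phi_i-\Phi_{i+1}+2\delta)/c_1 .$$

**Lemma 2.5.** *Let $v$ be nonnegative, bounded and nondecreasing on $[0,p]$, and let $V(t)=\int_t^pv$. If $\Psi$ is Lipschitz and $\Phi-\zeta\le\Psi\le\Phi$ on $[0,p]$ for a constant $\zeta$, then*

$$\int_0^pvV^2\,\Psi'\,dt\le2\int_0^pv^2V\,(r+\zeta)\,dt .$$

*Proof.* Using $|e_i^Tg_i|\le c_1\|g_i\|^2+\|e_i\|^2/c_1$ and both forms of (2.1), we obtain

$$0\le\phi(x_{i+1})-\phi(x_i)+\alpha_i\nabla\phi(x_i)^Tg_i\le\delta+s_i+\alpha_i\|e_i\|^2/c_1\le r_i .$$

Hence $\bar\phi(t)\le\phi(x_i)+\nabla\phi(x_i)^T(x(t)-x_i)+r_i$ on $I_i$. Convexity gives $\bar\phi(u)\ge\phi(x_i)+\nabla\phi(x_i)^T(x(u)-x_i)$ for every $u$. The function $\psi(t)=\Psi(t)+\int_0^t\|e\|^2$ lies between $\bar\phi-\zeta$ and $\bar\phi$, so

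$$\psi(t)-\psi(u)\le(g(t)-e(t))^T(x(t)-x(u))+r(t)+\zeta .$$

On $[0,t]$, the function $v$ is almost everywhere a mixture of indicators of intervals $[u,t]$, with total weight $v(t)$. Integrating against this mixture, and writing $Y(t)=\int_0^tvx'=-\int_0^tvg$, gives

$$\int_0^tv\psi'\le(g(t)-e(t))^TY(t)+v(t)(r(t)+\zeta).$$

Multiply by $vV=-(V^2/2)'$ and integrate over $[0,p]$. The left side becomes $\frac12\int vV^2\psi'$. Since $Y(0)=0$ and $V(p)=0$,

$$\int vV\,g^TY=-\frac12\int V\,(\|Y\|^2)'=-\frac12\int v\|Y\|^2 .$$

Moreover, $-vVe^TY\le\frac12v\|Y\|^2+\frac12vV^2\|e\|^2$. The terms in $\|Y\|^2$ cancel, and $\psi'-\|e\|^2=\Psi'$ gives the result. ∎

**Lemma 2.6.** *Let $c_1\le(2/15)^3$ and $a=1-c_1^{1/3}/30$. Then, for all $j<k$,*

$$\Phi_k-\Phi_j\le2\delta\big((t_k-t_j)/\alpha_{\min}\big)^a .$$

*Proof.* Let $K=2c_1^{-1/3}\ge15$, so that $1/c_1=K^3/8$ and $1-a=1/(15K)$. Suppose the claim fails for some pair of indices at most $N$. Among all pairs $j<k\le N$, choose one that maximizes $(\Phi_k-\Phi_j)/(t_k-t_j)^a$. We show that $\Phi$ rises almost linearly on this stretch, and that Lemma 2.5 forbids this.

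*Normalization.* After relabeling and rescaling $x$ and $\phi$, we may assume that $j=0$, $t_k=1$ and $\Phi_k-\Phi_0=1$. The failure of the claim then reads $2\delta<\alpha_{\min}^a$. Also $1\le k\delta\le\delta/\alpha_{\min}$. Therefore $\delta^{1-a}<1/2$, and $\delta<2^{-15K}<\zeta:=2e^{-2K}$.

Let $\beta=e^{2/15}\in(1.14,1.1427)$. Considering $u\ge e^{-2K}$ and $u<e^{-2K}$ separately shows that $u^a\le\beta u+\zeta$ for all $u\ge0$. By maximality,

$$\Phi(t)-\Phi(u)\le\beta(t-u)+\zeta\qquad(0\le u\le t\le1)$$

holds at the breakpoints, and hence everywhere by piecewise linearity. Define

$$\Psi(t)=\beta t+\min_{0\le u\le t}(\Phi(u)-\beta u),\qquad\nu=\beta-\Psi',\qquad\nu_i=\int_{I_i}\nu .$$

Then $\Phi-\zeta\le\Psi\le\Phi$ and $\nu\ge0$. Furthermore,

$$\sum_{i<k}\nu_i\le\beta-1+\zeta\le\frac17,\qquad\nu_i\ge\beta\alpha_i+\Phi_i-\Phi_{i+1}-\zeta .$$

The last inequality implies $r_i+\zeta\le(\nu_i+4\zeta)/c_1$ and $\nu_i\ge\beta\alpha_i-2\zeta$.

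Let $h=1/(e^K-1)$, and call step $i$ *long* if $2K\alpha_i>h$. A long step has $(\beta-1)\alpha_i\ge0.07e^{-K}/K\ge2\zeta$, and so $\alpha_i\le\nu_i$. The long steps therefore occupy total time at most $1/7$.

*Choice of weights.* For $0\le t\le p<1$, let

$$v_p(t)=\frac1{\max\{p-t+h,\ \ 2K\max\{\alpha_i:I_i\cap[t,p]\ne\emptyset\}\}},\qquad V_p(t)=\int_t^pv_p .$$

Each $v_p$ is nondecreasing, and $V_p(t)\le\log(1+(p-t)/h)\le K$. Lemma 2.5 and $\beta\ge1$ give

$$\frac{V_p(0)^3}3\le\int_0^pv_pV_p^2\,\nu\,dt+\frac{2K}{c_1}\sum_{i<k}(\nu_i+4\zeta)\int_{I_i\cap[0,p]}v_p^2\,dt .\tag{2.5}$$

We integrate (2.5) over $p\in(0,1)$.

*The left side.* Without the second entry in the maximum, $\int_0^1V_p(0)\,dp$ would equal $\int_0^1\log(1+p/h)\,dp\ge K-1$. Only long steps can reduce this value. For fixed $u=p-t$, the set of $t$ for which $[t,p]$ meets $I_i$ has measure at most $u+\alpha_i$. So the reduction due to step $i$ is at most

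$$\int_0^1(u+\alpha_i)\Big(\frac1{u+h}-\frac1{2K\alpha_i}\Big)_+du\le\int_0^{2K\alpha_i}\Big(1-\frac u{2K\alpha_i}\Big)du+K\alpha_i=2K\alpha_i .$$

Thus $\int_0^1V_p(0)\,dp\ge K-1-2K/7\ge0.64K$. By Jensen's inequality, the left side of (2.5) integrates to at least $0.087K^3$.

*The right side.* For $t\in I_i$ we have

$$\int_t^1v_p(t)V_p(t)^2dp\le\int_0^1\frac{\log^2(1+u/h)}{u+h}\,du=\frac{K^3}3,\qquad\int_t^1v_p(t)^2dp\le\min\Big\{\frac1{K\alpha_i},\frac1h\Big\}.$$

Hence the right side of (2.5) integrates to at most

$$\frac{K^3}{21}+\frac2{c_1}\Big(\frac17+\frac{4K\zeta}h\Big)\le K^3\Big(\frac1{21}+\frac1{28}+2Ke^{-K}\Big)<0.084K^3 .$$

This is a contradiction. ∎

For $u\ge1$ and $\bar a$ as in (1.2), define

$$\omega(u)=u^{\bar a}\ \text{ if }c_1<1/2,\qquad\omega(u)=1+\log u\ \text{ if }c_1\ge1/2 .$$

Note that $2c_1\ge c_1^{1/3}/30$ when $c_1>(2/15)^3$. So Lemmas 2.4 and 2.6 show that, for every $S\ge1/L$,

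$$\Phi_k-\Phi_j\le C\epsilon_f\,\omega(LS)\qquad\text{whenever }0\le t_k-t_j\le S.\tag{2.6}$$

**Lemma 2.7.** *Let Assumptions 2.1–2.3 hold, and let $t_k\ge S\ge1/L$. Let $j$ be the largest index with $t_k-t_j\ge S$. Put $E=\sum_{i=j}^{k-1}\alpha_i\|e_i\|^2$ and $d=\max_{j\le i<k}\|x_i-x^\star\|$. Then $k-j\le CLS$, and with $\Omega=C\epsilon_f\omega(LS)$,*

$$z_{i'}-z_i\le\Omega+E\qquad(j\le i\le i'\le k),\tag{2.7}$$

$$E\le\frac{4\theta^2}{c_1}(z_j-z_k)+C\theta^2LS\epsilon_f,\tag{2.8}$$

$$z_k\le\frac{d^2}S+\frac{z_j-z_k}{2c_1}+C(\Omega+E).\tag{2.9}$$

*Proof.* Since $t_k-t_{j+1}<S$, we have $k-j\le1+S/\alpha_{\min}\le CLS$. Applying (2.1) to step $j$ and (2.6) to the remaining steps gives (2.7), with $\Omega\ge\delta$. The norm condition implies $\|e_i\|\le2\theta\|g_i\|$. Hence $E\le4\theta^2\sum_{i=j}^{k-1}s_i$, and summing (2.1) gives (2.8).

For $j\le i<k$, convexity gives

$$\|x_{i+1}-x^\star\|^2\le\|x_i-x^\star\|^2-2\alpha_i(z_i-s_i/2)+2\alpha_i\|e_i\|d .$$

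With $T=t_k-t_j$, the last terms sum to at most $2d\sqrt{TE}\le d^2+TE$. So some $i$ satisfies $z_i-s_i/2\le d^2/S+E/2$. For this $i$, (2.7) and (2.1) give $z_k\le z_i+\Omega+E$ and $c_1s_i\le z_j-z_k+2(\Omega+E)+\delta$. Together these inequalities yield (2.9). ∎

### 2.2 Convex Functions

We first treat convex functions, under the bound on the iterates that is used in [1].

**Assumption 2.8 (Bounded Iterates).** We have $\|x_k-x^\star\|\le D$ for all $k$, where $\Delta:=LD^2/\epsilon_f\ge1$.

**Theorem 2.9.** *Under Assumptions 2.1–2.3 and 2.8,*

$$\limsup_{k\to\infty}\ \phi(x_k)-\phi^\star\le C\epsilon_f\cdot\begin{cases}\theta\sqrt\Delta+\Delta^{\bar a/(1+\bar a)},&c_1<1/2,\\ \theta\sqrt\Delta+1+\log\Delta,&c_1\ge1/2.\end{cases}$$

*Proof.* Fix $u\ge1$ and let $S=u/L$. Substituting (2.8) into (2.9) gives

$$z_k\le\Lambda(z_j-z_k)+F,\qquad F=C\epsilon_f\big(\Delta/u+\omega(u)+\theta^2u\big),$$

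where $\Lambda\in(0,C]$ does not depend on $k$. Equivalently, $z_k-F\le\frac\Lambda{1+\Lambda}(z_j-F)$.

Apply this repeatedly until an index $l$ with $t_l<S$ is reached. This takes at least $k/(Cu)-1$ applications. By (2.6) and the argument for (2.8), $z_l\le C(z_0+F)$. Hence

$$z_k\le Ce^{-k/(Cu)}z_0+CF.\tag{2.10}$$

Now take $u=\min\{u_0,\sqrt\Delta/\theta\}$, where $u_0=\Delta^{1/(1+\bar a)}$ if $c_1<1/2$ and $u_0=\Delta$ otherwise. ∎

**Remark 2.10.** In this notation the bound of [1] is $C\epsilon_f\sqrt\Delta$. The exponent $\bar a/(1+\bar a)$ is below $1/2$ for every $c_1\in(0,1/2)$.

### 2.3 Strongly Convex Functions

Under strong convexity, no assumption on the iterates is needed.

**Assumption 2.11 (Strong Convexity).** The function $\phi$ is $\mu$-strongly convex, and $\kappa=L/\mu$.

**Theorem 2.12.** *Under Assumptions 2.1–2.3 and 2.11, for all $k$,*

$$\phi(x_k)-\phi^\star\le Ce^{-k/(C\kappa)}(\phi(x_0)-\phi^\star)+C\epsilon_f\big(\theta^2\kappa+\omega(\kappa)\big).$$

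*Proof.* Apply Lemma 2.7 with $S=4/\mu$. Strong convexity and (2.7) give $d^2/S\le\frac12(z_j+\Omega+E)$. By (2.8) and (2.9),

$$z_k\le\tfrac12z_j+\Lambda(z_j-z_k)+\tfrac12F,\qquad F=C\epsilon_f(\theta^2\kappa+\omega(\kappa)),$$

with $\Lambda\in(0,C]$. This is $z_k-F\le\frac{\Lambda+1/2}{\Lambda+1}(z_j-F)$. Iterating as in the derivation of (2.10), with $u=4\kappa$, gives the result. ∎

### 2.4 Gradient Approximations

Interpolation and finite differences control the absolute error of $g_k$ instead of the relative error. The same analysis applies to them.

**Corollary 2.13.** *Let Assumptions 2.1, 2.2 and 2.11 hold, and let $\|e_k\|\le\epsilon_g$ for all $k$. Then*

$$\inf_k\ \phi(x_k)-\phi^\star\le C\big(\epsilon_f\,\omega(\kappa)+\epsilon_g^2/\mu\big).$$

*Proof.* If the norm condition with $\theta=\theta_0$ fails at some iterate, then $z_k\le\|\nabla\phi(x_k)\|^2/(2\mu)\le\epsilon_g^2/(2\mu\theta_0^2)$ at that iterate. Otherwise Lemma 2.7 applies with $S=4/\mu$. Steps $j+1,\dots,k-1$ contribute at most $S\epsilon_g^2$ to $E$, so $z_k-z_{j+1}\le\Omega+S\epsilon_g^2$ by (2.6). Step $j$ contributes at most $s_j\le(z_j-z_{j+1}+\delta)/c_1$. Thus

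$$E\le(z_j-z_k)/c_1+C(\Omega+\epsilon_g^2/\mu).$$

Using this in place of (2.8) gives the contraction in the proof of Theorem 2.12 with $F=C(\epsilon_f\omega(\kappa)+\epsilon_g^2/\mu)$. Hence $\limsup_kz_k\le F$. ∎

**Remark 2.14.** For linear interpolation along orthonormal directions, [1, Theorem 3.1] gives $\epsilon_g^2=4nL\epsilon_f$ at the best radius. The second term then dominates, and Corollary 2.13 brings no gain. For central differences and a Lipschitz Hessian, $\epsilon_g^2=O(\epsilon_f^{4/3})$ as $\epsilon_f\to0$ [5]. The line search term is then the leading one, and its coefficient drops from $\kappa$ to $\omega(\kappa)$.

## 3 Worst-Case Examples

In this section, we construct functions on which the method is periodic. All of them have $f=\phi$, so the tolerance in (1.1) acts without any actual noise. We assume that $\alpha_{\max}\ge1/\mu$, and that $\kappa$ exceeds a constant depending on $c_1$ and $\tau$. Let $\mathcal A=\{\alpha_{\max}\tau^i:i\ge0\}$ be the set of trial steps.

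### 3.1 Inexact Gradients

**Theorem 3.1.** *There are a quadratic on $\mathbb R^2$ and gradient estimates, satisfying Assumptions 2.1–2.3 and 2.11, such that $\phi(x_k)-\phi^\star\ge\tau\theta^2\kappa\epsilon_f/(2c_1)$ for all $k$.*

*Proof.* Choose $L'\in(\tau L,L]$ with $2/L'\in\mathcal A$, and let $\phi(y,w)=\frac{L'}2y^2+\frac\mu2w^2$. Put $y_0=\sqrt{\epsilon_f/(c_1L')}$ and $w_0=\theta L'y_0/\mu$. At $x_k=((-1)^ky_0,w_0)$, the estimate $g_k=((-1)^kL'y_0,0)$ satisfies the norm condition.

The convex function $\alpha\mapsto\phi(x_k-\alpha g_k)-\phi(x_k)+c_1\alpha\|g_k\|^2$ vanishes at $0$ and equals $2\epsilon_f$ at $2/L'$. So the step $2/L'$, which leads to $x_{k+1}$, is accepted, and every larger step is rejected. The gap is at least $\mu w_0^2/2$. ∎

### 3.2 Exact Gradients

We design a cycle for a diagonal quadratic and then modify the function so that the method follows it. The cycle may deviate from gradient descent, but only in directions that point into its convex hull; this is condition (i) below.

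We use the following interpolation theorem [14]. Finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of a convex function with $L'$-Lipschitz gradient if and only if

$$f_j\ge f_i+g_i^T(x_j-x_i)+\|g_i-g_j\|^2/(2L')\qquad\text{for all }i,j.$$

**Lemma 3.2.** *Let $x_0,\dots,x_{N-1},x_N=x_0$ lie in a box $\mathcal B$, let $\alpha_k\in\mathcal A$, and put $g_k=(x_k-x_{k+1})/\alpha_k$. One further point $x_*\in\mathcal B$ with $g_*=0$ may be added to the list of pairs $(x_k,g_k)$, $k<N$. Let $q(x)=\frac12x^TQx$ with $Q\succeq2\mu I$, and let $G$ bound all $\|g_i\|^2$ and $\|Qx_i\|^2$ in the list. Suppose that, for all $i\ne j$ in the list and all steps $k$:*

*(i) $(g_i-Qx_i)^T(x_j-x_i)\le0$;*

*(ii) $G\le\Gamma\,q(x_j-x_i)$;*

*(iii) $q(x_{k+1})-q(x_k)+c_1s_k\le2\epsilon_f$;*

*(iv) step $k$ moves some coordinate to an endpoint of its interval in $\mathcal B$, over a distance $d_k$ with $s_k+\epsilon_f\le\Gamma d_k^2$.*

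*If $L\ge\max\{3\mu,\,27\Gamma/(1-\tau)^2\}$, then there is a $\mu$-strongly convex $\phi$ with $L$-Lipschitz gradient such that $\phi(x_i)=q(x_i)$ and $\nabla\phi(x_i)=g_i$ for all $i$ in the list. Started at $x_0$ with exact values and gradients, the method repeats the cycle forever.*

*Proof.* Let $\tilde f_i=q(x_i)-\frac\mu2\|x_i\|^2$ and $\tilde g_i=g_i-\mu x_i$, so that $\|\tilde g_i\|\le\frac32\sqrt G$. By (i) and (ii),

$$\tilde f_j-\tilde f_i-\tilde g_i^T(x_j-x_i)\ge q(x_j-x_i)-\frac\mu2\|x_j-x_i\|^2\ge\frac12q(x_j-x_i)\ge\frac{\|\tilde g_i-\tilde g_j\|^2}{18\Gamma}.$$

So these data are interpolated by a convex $\tilde\phi$ with $9\Gamma$-Lipschitz gradient. The function

$$\phi(x)=\tilde\phi(x)+\frac\mu2\|x\|^2+\frac L6\operatorname{dist}(x,\mathcal B)^2$$

is $\mu$-strongly convex and has the required values and gradients. Its gradient has Lipschitz constant at most $9\Gamma+\mu+L/3\le L$.

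By (iii), the step $\alpha_k$ passes (1.1). A larger trial step is $t\alpha_k$ with $t\ge1/\tau$, and by (iv) it leaves $\mathcal B$ by at least $(t-1)d_k$. Since $(t-1)^2\ge(1-\tau)^2t$,

$$\phi(x_k-t\alpha_kg_k)-\phi(x_k)\ge-ts_k+\frac L6(t-1)^2d_k^2\ge-ts_k+\frac92t(s_k+\epsilon_f)>2\epsilon_f .$$

So every larger trial step is rejected. ∎

Our first example gains a multiple of $\epsilon_f$ at each scale of step size.

**Theorem 3.3.** *For every $c_1\in(0,1)$, there is a function satisfying Assumptions 2.2 and 2.11 on which the method, with exact values and gradients and a suitable $x_0$, has $\limsup_k\phi(x_k)-\phi^\star\ge\epsilon_f\log(\kappa)/C$.*

*Proof.* Let $r\in[4,4/\tau)$ be an integer power of $1/\tau$, and let $h_i=h_0r^i\in\mathcal A$ for $0\le i\le J$. We choose $h_0$ and $J$ at the end. Put $Q=\operatorname{diag}(1/h_i)$, $X_i=\sqrt{\epsilon_fh_i}$ and $\mathcal B=\prod_i[0,X_i]$.

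Start at the origin and use the steps $h_J,\dots,h_0$, followed by $h_0,\dots,h_J$. A step $h_\ell$ multiplies coordinate $i$ by $1-h_\ell/h_i$, except that in the first half it sets coordinate $\ell$ to $X_\ell$. The first half makes the coordinates nonzero one at a time, and the second half returns them to zero. During a step $h_\ell$, all coordinates $i<\ell$ vanish. A nonzero coordinate $i$ is at least $(1-2\sum_{m\ge1}r^{-m})X_i\ge X_i/3$.

The vector $g_k-Qx_k$ has at most one nonzero entry. That entry is negative and sits at a vanishing coordinate of $x_k$, which gives (i).

During a step $h_\ell$, both $\|g_k\|^2$ and $\|Qx_k\|^2$ are at most $\sum_{i\ge\ell}\epsilon_f/h_i\le4\epsilon_f/(3h_\ell)$. So $s_k\le4\epsilon_f/3$, while $q$ rises by at most $\epsilon_f/2$. This gives (iii).

Two points of the cycle with different supports differ by at least $X_i/3$ in some coordinate $i$. Two points with the same support $\{\ell,\dots,J\}$ differ by at least $X_\ell/r$ in coordinate $\ell$. A step $h_\ell$ moves coordinate $\ell$ by at least $X_\ell/3$, to an endpoint of its interval. Hence (ii) and (iv) hold with $\Gamma=C_0/h_0$, where $C_0$ depends only on $\tau$.

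Let $h_0$ be the smallest element of $\mathcal A$ that is at least $27C_0/((1-\tau)^2L)$. Let $J$ be the largest integer with $h_J\le1/(2\mu)$. Then Lemma 3.2 applies and $J\ge\log(\kappa)/C$. At the middle of the cycle $\phi\ge(J+1)\epsilon_f/18$, whereas $\phi^\star\le\phi(0)=0$. ∎

When $c_1$ is small, these gains can be compounded. A long step can give up two earlier gains and create one new gain that is almost twice as large. The function decreases only slightly in such a step, but enough to pass the test. The iterates then behave like a binary counter.

**Theorem 3.4.** *Let $\xi=(c_1/\tau)^{1/3}\le1/7$, and put*

$$r=\frac2{1-\xi},\qquad\rho=2(1-\xi)^4,\qquad\underline a=\frac{\log\rho}{\log r}.$$

*Then $\underline a>0$ and $\underline a\ge1-8\xi$. There is a function of at most $2\log_2\kappa+1$ variables, satisfying Assumptions 2.2 and 2.11, on which the method with exact values and gradients has a periodic orbit with*

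$$\phi(x_k)-\phi^\star\ge\epsilon_f\,\kappa^{\underline a}/C\qquad\text{for all }k.$$

*Proof.* We have $\rho\ge2(6/7)^4>1$. With $\eta=-\log(1-\xi)\le\xi/(1-\xi)$, we get $1-\underline a=5\eta/(\log2+\eta)\le5\xi/\log2\le8\xi$.

*The cycle.* The numbers $\bar h>0$ and $J\ge1$ are chosen at the end. For $0\le\ell\le J$, let $h_\ell$ be the element of $\mathcal A$ in $(\tau\bar hr^\ell,\bar hr^\ell]$, and put

$$\mu_\ell=\frac{\xi^2}{\bar hr^\ell},\qquad H_\ell=\epsilon_f\rho^\ell,\qquad X_\ell=\sqrt{2H_\ell/\mu_\ell}.$$

Split $\mathbb R^{2J+1}$ into blocks $0,\dots,J-1$ with two coordinates each, and a block $J$ with one coordinate. On block $\ell$, let $Q$ equal $\mu_\ell I$ and let $\mathcal B$ have sides $[0,X_\ell]$.

Define words by $W_0=(0)$ and $W_{\ell+1}=W_\ell\,W_\ell\,(\ell+1)$. For example, $W_2=(0,0,1,0,0,1,2)$. Start from $x_0=(0,\dots,0,X_J)$ and read $W_J$. The letter $\ell$ is a step of size $h_\ell$ that acts as follows.

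- **(a)** If $\ell\ge1$, block $\ell-1$ is set to zero.
- **(b)** The first vanishing coordinate of block $\ell$ is set to $X_\ell$. If $\ell=J$, the single coordinate of block $J$ is set to $X_J$.
- **(c)** Every other coordinate is multiplied by $1-h_\ell\mu_i$, where $i$ is its block.

Induction on $\ell$ shows that blocks $0,\dots,\ell-1$ vanish at the end of $W_\ell$ if they vanish at its start. Indeed, within $W_{\ell+1}$, the first copy of $W_\ell$ ends by setting block $\ell$ to $(X_\ell,0)$. The second copy turns this into $(p_\ell X_\ell,X_\ell)$, where $p_\ell=\prod_{i\in W_\ell}(1-h_i\mu_\ell)$, with letters counted by multiplicity. The letter $\ell+1$ then clears the block. It follows that the orbit closes.

Within $W_{\ell+1}$, block $\ell$ has zero, one or two nonzero coordinates, according to whether the next letter belongs to the first copy, to the second copy, or is the last letter. By induction, distinct points of the cycle have distinct supports.

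The steps of $W_\ell$ sum to at most $\sum_{i\le\ell}2^{\ell-i}\bar hr^i\le\bar hr^\ell/\xi=\xi/\mu_\ell$. Hence $p_\ell\ge1-\xi$, and every nonzero coordinate in block $\ell$ lies in $[(1-\xi)X_\ell,X_\ell]$. This includes block $J$, whose coordinate decreases until it reaches a value $y_*$ just before the last letter. We add the point $x_*=(0,\dots,0,y_*)$ to the list.

*Condition (i).* The entries of $g_k-Qx_k$ under rule (c) vanish. The entry under rule (b) is negative, and that coordinate of $x_k$ has its smallest value in the list. Under rule (a), let $w=(p_{\ell-1},1)X_{\ell-1}$ be the block being cleared. The corresponding block of $g_k-Qx_k$ is $(1/h_\ell-\mu_{\ell-1})w$. This is a positive multiple of $w$, because $h_\ell\mu_{\ell-1}\le\xi^2r<1$. Every value $w'$ of this block has $\|w'\|\le\|w\|$, so $w^T(w'-w)\le0$. Finally, (i) holds at $x_*$ because $y_*$ is the smallest value of the last coordinate.

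*Condition (iii).* We split $q(x_{k+1})-q(x_k)+c_1s_k$ by coordinates. A coordinate $y$ of block $i$ under rule (c) is nonzero only if $i\ge\ell$. It contributes

$$-h_\ell\mu_i^2y^2\,(1-h_\ell\mu_i/2-c_1)\le0 .$$

Since $c_1=\tau\xi^3$ and $r\ge2$,

$$c_1X_\ell^2/h_\ell\le2\xi H_\ell,\qquad c_1X_{\ell-1}^2/h_\ell\le\xi H_{\ell-1}.$$

So rule (b) contributes at most $(1+2\xi)H_\ell$. Rule (a) contributes at most

$$-(1+p_{\ell-1}^2)(1-\xi)H_{\ell-1}\le-2(1-\xi)^2H_{\ell-1}=-H_\ell/(1-\xi)^2 .$$

As $(1+2\xi)(1-\xi)^2\le1$, the total is nonpositive for $\ell\ge1$. For $\ell=0$ it is at most $(1+2\xi)\epsilon_f\le2\epsilon_f$.

*Condition (ii).* The entries of $g_k$, $Qx_k$ and $Qx_*$ in block $i$ are at most $X_i/(\tau\bar hr^i)$ in absolute value. Since $\rho/r\le1-\xi$, summing their squares shows that we may take $G=4\epsilon_f/(\tau^2\xi^3\bar h)$. Distinct points of the cycle have distinct supports, so $q(x_j-x_i)\ge(1-\xi)^2\epsilon_f$ for them. We claim also that

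$$q(x_k-x_*)\ge H_J/C\qquad\text{for all }k.\tag{3.1}$$

Before the first letter $J-1$ is applied, the last coordinate $y$ satisfies $y-y_*\ge h_{J-1}\mu_Jy\ge\tau\xi^2(1-\xi)X_J/r$. At all later points of the cycle, block $J-1$ is nonzero. This proves (3.1), and (ii) follows with $\Gamma=C/\bar h$.

*Condition (iv).* For $\ell<J$, use the coordinate in rule (b). For $\ell=J$, use the second coordinate in rule (a). In both cases $d_k\ge X_\ell/3$, so $d_k^2\ge\epsilon_f\bar hr^\ell$. Also $s_k+\epsilon_f\le h_\ell G+\epsilon_f\le C\epsilon_fr^\ell$. So (iv) holds with $\Gamma=C/\bar h$ as well.

*Conclusion.* All four conditions hold with $\Gamma=C_0/\bar h$, where $C_0\ge1$ depends only on $c_1$ and $\tau$. Put $\bar h=27C_0/((1-\tau)^2L)$, and let $J$ be the largest integer with $\mu_J\ge2\mu$. Then $\bar hr^J\le1/\mu\le\alpha_{\max}$, so the steps $h_\ell$ exist. Moreover $\kappa/C\le r^J\le\kappa$, so $J\le\log_2\kappa$.

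Lemma 3.2 now provides $\phi$, and $x_*$ is its minimizer. By (i) at $x_*$ and (3.1),

$$\phi(x_k)-\phi^\star=q(x_k)-q(x_*)\ge q(x_k-x_*)\ge\epsilon_f\,r^{J\underline a}/C\ge\epsilon_f\,\kappa^{\underline a}/C.\qquad∎$$

**Remark 3.5.** For $c_1=10^{-4}$ and $\tau=1/2$, we have $\xi\approx0.05848$ and $\underline a\approx0.6001$. The bound holds at every iterate, so returning the best iterate does not avoid it.

**Remark 3.6.** In [3], each search starts from $\alpha_{k-1}/\tau$ instead of $\alpha_{\max}$. Section 2 covers this rule, since it needs only (2.1) and $\alpha_k\ge\alpha_{\min}$. Theorem 3.4 covers it when $\tau\le1/r$. In that case $h_{\ell+1}\le h_\ell/\tau$, and the letter $\ell$ is always followed by $0$ or $\ell+1$.

### 3.3 General Remarks

Theorems 2.12, 3.1 and 3.3 show that the strongly convex floor is $\Theta(\epsilon_f(\theta^2\kappa+\log\kappa))$ for $c_1\ge1/2$. For $c_1\le\tau/343$, Theorems 2.12, 3.1 and 3.4 give

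$$\frac{\epsilon_f}C\Big(\theta^2\kappa+\kappa^{1-8(c_1/\tau)^{1/3}}\Big)\ \le\ \text{noise floor}\ \le\ C\epsilon_f\Big(\theta^2\kappa+\kappa^{1-c_1^{1/3}/30}\Big).$$

The same examples apply to the convex case. The quantity $L\|x_k-x^\star\|^2/\epsilon_f$ is at most $C(1+\theta^2\kappa^2)$ in Theorem 3.1, and at most $C\kappa^{1+\underline a}$ in Theorem 3.4. For large $\Delta$, choosing $\kappa$ so that these bounds equal $\Delta$ gives gaps of at least $\epsilon_f\theta\sqrt\Delta/C$ and $\epsilon_f\Delta^{\underline a/(1+\underline a)}/C$, respectively. Together with Theorem 2.9, the exponent of $\Delta$ for exact gradients is $1/2-\Theta(c_1^{1/3})$ as $c_1\to0$ with $\tau$ fixed.

## 4 Final Remarks

The neighborhoods derived in [1] have the right order when the relative gradient error is a fixed positive constant. With accurate gradients they are too large for every Armijo parameter, and the true floor depends strongly on that parameter. It is logarithmic in $\kappa$ for $c_1\ge1/2$ and polynomial for small $c_1$, with an exponent that approaches one at the rate $c_1^{1/3}$.

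We have not located the value of $c_1$ at which polynomial growth stops; it lies between $\tau/343$ and $1/2$. The constants multiplying $c_1^{1/3}$ in our two bounds are far apart. The examples with exact gradients use $O(\log\kappa)$ variables, and the floor in a fixed dimension remains open. Finally, the constant in Theorem 3.4 is large, so that result describes worst-case growth in $\kappa$ and does not predict behavior on typical problems.

## References

[1] A. S. Berahas, L. Cao, K. Choromanski and K. Scheinberg. Linear interpolation gives better gradients than Gaussian smoothing in derivative-free optimization. arXiv:1905.13043, 2019.

[2] A. S. Berahas, R. H. Byrd and J. Nocedal. Derivative-free optimization of noisy functions via quasi-Newton methods. *SIAM Journal on Optimization*, 29, 2019.

[3] A. S. Berahas, L. Cao and K. Scheinberg. Global convergence rate analysis of a generic line search algorithm with noise. *SIAM Journal on Optimization*, 31, 2021.

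[4] A. S. Berahas, L. Cao and K. Scheinberg. Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086, 2026.

[5] A. S. Berahas, L. Cao, K. Choromanski and K. Scheinberg. A theoretical and empirical comparison of gradient approximations in derivative-free optimization. *Foundations of Computational Mathematics*, 22, 2022.

[6] S. Zhang, S. Liao, C. Han and T. Guo. Safeguarded accelerated adaptive search under unreliable gradient oracles. arXiv:2604.15526, 2026.

[7] Yu. Nesterov. Universal gradient methods for convex optimization problems. *Mathematical Programming*, 152, 2015.

[8] O. Devolder, F. Glineur and Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146, 2014.

[9] J. Nocedal and S. J. Wright. *Numerical Optimization*. Springer, second edition, 2006.

[10] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.

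[11] N. J. A. Harvey, C. Liaw, Y. Plan and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.

[12] M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

[13] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29, 2019.

[14] A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161, 2017.

[15] B. Goujaud, A. Dieuleveut and A. Taylor. Counter-examples in first-order optimization: a constructive approach. arXiv:2303.10503, 2023.

[16] M. Luby, A. Sinclair and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 47, 1993.

[17] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. *Journal of the ACM*, 72, 2025.
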